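\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}\newcommand{\bC}{{\bf C}}
\newcommand{\bD}{{\bf D}}\newcommand{\bF}{{\bf F}}\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}\newcommand{\bJ}{{\bf J}}\newcommand{\bL}{{\bf L}}
\newcommand{\bM}{{\bf M}}\newcommand{\bP}{{\bf P}}\newcommand{\bQ}{{\bf Q}}
\newcommand{\bU}{{\bf U}}\newcommand{\bX}{{\bf X}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\bt}{{\bf t}}\newcommand{\by}{{\bf y}}
\newcommand{\bd}{\boldsymbol\delta}\newcommand{\bLa}{\boldsymbol\Lambda}
\newcommand{\bTh}{\boldsymbol\Theta}\newcommand{\bPi}{\boldsymbol\Pi}

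\title{Every Scale-Invariant Detector for Gaussian Clutter Has a Texture-Free Counterpart in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article studies the performance lost by adaptive radar detectors when their secondary data are impulsive rather than Gaussian. For the regularized adaptive normalized matched filter (ANMF), the loss is known to vanish when the dimension $N$ and the number $n$ of secondary data grow at the same rate. We show that such a result is available for every detector. Given any statistic of $m\le rn$ Gaussian secondary data that ignores their common power, with $r<1$, we construct a statistic of $n$ elliptical data that does not depend on their textures. At every threshold, its false alarm and miss probabilities are at most $1+\epsilon$ times the Gaussian ones, plus a term exponentially small in $n$. This holds for every limiting ratio $N/n\in(0,\infty)$, uniformly over all statistics, covariance matrices, targets and textures.

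The construction calls the Gaussian statistic a number of times that depends neither on the dimension nor on the false alarm level. It estimates the textures on a subarray, amplifies the estimation error by known amounts, and extrapolates to zero error. Consequently, whatever is known about the covariance matrix, optimal detection in impulsive clutter costs only $o(n)$ more secondary data than in Gaussian clutter of unknown power.
\end{abstract}

\section{Introduction}
An adaptive radar detector learns the clutter covariance matrix from signal-free secondary data. Most designs assume these data to be Gaussian. Measured clutter is often better described by complex elliptically symmetric (CES) distributions, in which each Gaussian snapshot is multiplied by its own unknown factor, governed by the texture \cite{survey}. The usual remedy is to substitute Tyler's estimator \cite{tyler,existence}, or a regularized version of it, for the sample covariance matrix, and to analyze the resulting detector anew.

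Several results support this practice. For fixed dimension $N$ and a large number $n$ of snapshots, Tyler's estimator fluctuates like a normalized Wishart matrix with $nN/(N+1)$ degrees of freedom \cite{performance}. A finer comparison with the sample covariance of the underlying Gaussian vectors is made in \cite{draskovic}. When $N$ and $n$ are comparable, approximations in spectral norm are given in \cite{zhang,mckay}, and bilinear forms are treated in \cite{second}. Error bounds of the Gaussian order are proved in \cite{franks,lau}, and results on linear spectral statistics are reviewed in \cite{elmerraji}. The work closest to ours is that of Kammoun, Couillet, Pascal and Alouini \cite{source}. They optimize the regularization parameter of the adaptive normalized matched filter (ANMF). They also show that, after a change of this parameter, the ANMF built on the regularized Tyler estimator performs asymptotically as its Gaussian counterpart does. Their analysis allows $n<N$, and assumes a covariance matrix of bounded norm and a fixed false alarm probability.

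Each of these results concerns one estimator and a particular class of functionals. They do not tell whether the same performance can be recovered for other Gaussian designs, such as those of \cite{robinson,zhou}, detectors exploiting a structured covariance, or detectors trained on simulated data. Nor do they compare the \emph{best} performances achievable in the two kinds of clutter. A general answer faces three obstacles. First, for $n<N$ an arbitrary covariance matrix cannot be estimated, so the data cannot be whitened. Second, Tyler's texture estimates have relative errors of order $n^{-1/2}$, and together these errors can shift a statistic by as much as its standard deviation. Third, an additive error $o(1)$ says little about the small false alarm probabilities used in radar.

This paper gives a general answer. From any statistic designed for $m\le rn$ Gaussian snapshots of unknown power, with $r<1$ arbitrary, we build a texture-free statistic of $n$ CES snapshots. Neither error probability increases by more than a factor $1+\epsilon$, down to exponentially small levels. The statistic need only be measurable, and the covariance matrix need only be positive definite.

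Adding noise and extrapolating back is the simulation-extrapolation principle of Cook and Stefanski \cite{simex}. A related bias correction for smooth functionals of covariance matrices is due to Koltchinskii \cite{koltchinskii}. Our contribution is to show that the principle recovers the whole distribution of an arbitrary statistic in the present setting. The spare fraction $1-r$ of the snapshots supplies the missing smoothness: once averaged over random compressions from $n$ to $m$ snapshots, any detector responds asymptotically to the texture errors as an entire function of their total energy. The same averaging makes rare events rarer, which yields the relative error bounds.

Section II formulates the problem, and Section III describes the proposed statistic. Section IV gives its performance and the consequences for optimal design. The technical proofs are collected in the appendices.

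{\it Notations:} Vectors and matrices are in boldface, and $(\cdot)^*$ is the conjugate transpose. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\circ$ is the entrywise product. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For functions, $\|\cdot\|_p$ is the $L^p$ norm under the standard Gaussian law. The vector of ones is ${\bf 1}$. The letter $K$ denotes constants that depend only on the numbers $c$ and $r$ introduced below and may change from line to line.

\section{Problem Statement}
We observe primary data $\by$ and secondary data $\bX=[{\bf x}_1,\dots,{\bf x}_n]\in\mathbb C^{N\times n}$. The standard example is the test
$$
H_0:\ \by={\bf x},\qquad H_1:\ \by=\alpha{\bf p}+{\bf x},
$$
with steering vector ${\bf p}$, unknown amplitude $\alpha$ and clutter ${\bf x}$. Our results do not use this form of $\by$.

\begin{assumption}\label{ass:data}
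For $i=1,\dots,n$, ${\bf x}_i=\sqrt{\tau_i}\,{\bf z}_i$, where:
\begin{itemize}
\item the ${\bf z}_i$ are independent $\mathcal{CN}(0,\bC_N)$ vectors, with $\bC_N$ positive definite;
\item $\by$ is independent of $({\bf z}_1,\dots,{\bf z}_n)$;
\item the textures $\tau_i>0$ are arbitrary, and may depend on one another, on the ${\bf z}_j$ and on $\by$.
\end{itemize}
\end{assumption}
Since $\tau_i$ may depend on ${\bf z}_i$, this covers the CES model of \cite{source} as well as compound-Gaussian clutter.

\begin{assumption}\label{ass:regime}
As $n\to\infty$, $N/n\to c\in(0,\infty)$. The integer $m$ satisfies $1\le m\le rn$ for a fixed $r<1$.
\end{assumption}

We call \emph{reference statistic} any real measurable function $T(\by,{\bf Y})$ of $\by$ and of ${\bf Y}\in\mathbb C^{N\times m}$ such that
\begin{equation}\label{eq:scale}
T(\by,a{\bf Y})=T(\by,{\bf Y})\quad\text{for all }a>0.
\end{equation}
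It may also use an independent random seed. Condition \eqref{eq:scale} expresses that the power of the secondary data is unknown. This is the partially homogeneous environment, in which the ANMF is the generalized likelihood ratio test \cite{kraut}. Some such condition is unavoidable, because a texture-free statistic cannot distinguish $\bC_N$ from $a\bC_N$. The regularized ANMF satisfies \eqref{eq:scale} once the sample covariance is normalized to have trace $N$, for any regularization parameter computed from the normalized data.

The benchmark is the value of $T$ on Gaussian secondary data,
$$
T^{\rm G}\triangleq T(\by,[{\bf z}_1,\dots,{\bf z}_m]).
$$
We look for a statistic $\widehat T(\by,\bX)$ with the same false alarm and detection probabilities as $T^{\rm G}$. It should be \emph{texture-free}, meaning unchanged when each ${\bf x}_i$ is multiplied by its own positive factor.

\section{Design of the Texture-Free Statistic}
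\subsection{Background}
Tyler's estimator needs more snapshots than sensors, so we apply it to a subarray. Let
$$
k\triangleq\min\{N,\lfloor n/2\rfloor\},\qquad \kappa\triangleq\frac kn,\qquad b\triangleq\frac1{\kappa(1-\kappa)},
$$
and let ${\bf x}_i'$ contain the first $k$ entries of ${\bf x}_i$. Almost surely, the equations
\begin{equation}\label{eq:tyler}
\widehat\bC=\frac1n\sum_{i=1}^n\frac{{\bf x}_i'{\bf x}_i'^*}{\hat\tau_i},\qquad
\hat\tau_i=\frac1k{\bf x}_i'^*\widehat\bC^{-1}{\bf x}_i'
\end{equation}
have a positive definite solution, unique up to a scalar \cite{tyler,existence}. Define the normalized data on the full array by $\widetilde\bX\triangleq\bX\diag(\hat\tau_i)^{-1/2}$. With $\widetilde\bX_1$ its first $k$ rows, let $\widetilde\bP\triangleq\widetilde\bX_1^*(\widetilde\bX_1\widetilde\bX_1^*)^{-1}\widetilde\bX_1$.

Appendix \ref{app:tyler} shows that the centered errors $\log(\tau_i/\hat\tau_i)$ have total energy $b+o_p(1)$. This number is known, and is the same for all $\bC_N$. Errors of this size are not negligible. For instance, if $\bZ$ is standard Gaussian and $\bM$ is a deterministic weight matrix with $\tr\bM=n$, the mean of $\tr(\bZ\bM\bZ^*/n)^2$ exceeds its unweighted value by $(N/n)^2\|\bM-\bI\|_F^2$, while the unweighted standard deviation is of order one.

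\subsection{Design procedure}
Fix $\epsilon\in(0,1)$ and positive integers $q$ and $R$. Let $\bJ\triangleq\diag((-1)^i)_{i\le n}$ and, for $j=0,\dots,q$,
$$
s_j\triangleq\frac{jb}q,\qquad a_j\triangleq\prod_{0\le l\le q,\ l\ne j}\frac{q+l}{l-j}.
$$
The $a_j$ are the Lagrange weights for extrapolating from the points $b+s_j$ to $0$. They satisfy $|a_j|\le(2q)^q/(j!(q-j)!)$, so that
\begin{equation}\label{eq:weights}
\sum_ja_j=1,\qquad\sum_ja_j(b+s_j)^i=0\quad(1\le i\le q),\qquad A_q\triangleq\sum_j|a_j|\le(4e)^q.
\end{equation}
The statistic $\widehat T$ is computed as follows, all random draws being independent.
\begin{itemize}
\item Amplify the texture errors by forming, for $s=s_0,\dots,s_q$,
$$
\bX_s\triangleq\widetilde\bX\Big(e^{\sqrt{s/n}\,\bJ}+\frac bn\widetilde\bP\Big)^{1/2}.
$$
The exponential raises the error energy from $b$ to $b+s$. The term in $\widetilde\bP$ cancels the bias caused by estimating the textures from the data themselves.
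\item Draw uniformly distributed $n\times m$ matrices ${\bf V}_{jl}$ with orthonormal columns, and compute $T_{jl}\triangleq T(\by,\bX_{s_j}{\bf V}_{jl})$ for $0\le j\le q$ and $1\le l\le R$.
\item Draw $\xi$ uniformly on $[\epsilon',1-\epsilon']$, where $\epsilon'\triangleq\epsilon/6$, and return
\begin{equation}\label{eq:That}
\widehat T\triangleq\min\{u:\widehat S(u)\le\xi\},\qquad
\widehat S(u)\triangleq\sum_{j=0}^q\frac{a_j}R\sum_{l=1}^R1\{T_{jl}>u\}.
\end{equation}
\end{itemize}
The step function $\widehat S$ is right-continuous, equals $1$ near $-\infty$ and vanishes near $+\infty$. The minimum therefore exists and is one of the $T_{jl}$. Rescaling the snapshots changes $\widetilde\bX$ only by a common factor, so $\widehat T$ is texture-free.

\section{Performance and Optimal Design in Non-Gaussian Clutter}
\subsection{False alarm and detection probabilities}
The following theorem is the main result of the paper.

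\begin{theorem}[False alarm and miss probabilities]\label{th:main}
Under Assumption \ref{ass:regime}, there is $\gamma>0$, depending only on $c$ and $r$, with the following property. For every $\epsilon\in(0,1)$ there are integers $q$ and $R$, depending only on $(c,r,\epsilon)$, such that for all large $n$,
\begin{align}
\PP[\widehat T>u]&\le(1+\epsilon)\,\PP[T^{\rm G}>u]+e^{-\gamma n},\label{eq:fa}\\
\PP[\widehat T\le u]&\le(1+\epsilon)\,\PP[T^{\rm G}\le u]+e^{-\gamma n}.\label{eq:miss}
\end{align}
These inequalities hold simultaneously for all reference statistics $T$, all thresholds $u\in\mathbb R$, and all data satisfying Assumption \ref{ass:data}.
\end{theorem}

Under $H_0$, \eqref{eq:fa} shows that thresholds calibrated in Gaussian clutter can be kept. Under $H_1$, \eqref{eq:miss} controls the miss probability for every target.

We first remove $\bC_N$ and the textures from the problem. It suffices to argue conditionally on $\by$. Write $[{\bf z}_1,\dots,{\bf z}_n]=\bTh\bZ$, where $\bTh$ is the lower triangular Cholesky factor of $\bC_N$ and $\bZ$ has independent $\mathcal{CN}(0,1)$ entries. Let $\bZ_1$ be the first $k$ rows of $\bZ$. For $\bt\in\mathbb R^n$ and $\bD=\diag(\bt)$, define
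$$
\bP(\bt)\triangleq e^{\bD/2}\bZ_1^*(\bZ_1e^{\bD}\bZ_1^*)^{-1}\bZ_1e^{\bD/2},\qquad\bP\triangleq\bP(0).
$$
Because $\bTh$ is triangular, \eqref{eq:tyler} says that $\widetilde\bX$ is a positive multiple of $\bTh\bZ e^{\bD/2}$ and that $\widetilde\bP=\bP(\bt)$, where $\bt$ is the unique solution of
\begin{equation}\label{eq:t}
[\bP(\bt)]_{ii}=\kappa\quad(1\le i\le n),\qquad{\bf 1}^{\rm T}\bt=0.
\end{equation}
This solution depends on $\bP$ only. Set
\begin{equation}\label{eq:F}
\bM_s\triangleq e^{\bD+\sqrt{s/n}\,\bJ}+\frac bne^{\bD/2}\bP(\bt)e^{\bD/2},\qquad
\bF_s\triangleq\frac{n\bM_s^{1/2}}{\tr\bM_s^{1/2}}-\bI.
\end{equation}
Then $\bX_s$ equals $\bTh\bZ(\bI+\bF_s)$, up to a positive scalar and a unitary factor on the right.

Let $\Phi$ be the class of measurable functions $\phi:\mathbb C^{N\times n}\to[0,1]$ that depend only on the first $m$ columns and are invariant under positive scalars. To each $\phi\in\Phi$ associate
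$$
f(\bZ)\triangleq\E_{\bU}\,\phi(\bZ\bU),
$$
where $\bU$ is Haar distributed on the unitary group $U(n)$. For an interval $I$, let $\phi_I(\bZ)$ be the probability, over the seed of $T$, that $T^{\rm G}\in I$. Then $\phi_I\in\Phi$, and we write $f_I$ for its average. Given $\bZ$, the indicators $1\{T_{jl}\in I\}$ are independent with means $f_I(\bZ(\bI+\bF_{s_j}))$. All dependence on $T$, $\by$ and $\bC_N$ is now contained in $\phi_I$, so we need estimates that are uniform over $\Phi$.

The first estimate shows that extrapolation recovers the value of $f$ on the unobserved Gaussian data.

\begin{proposition}[Recovery]\label{prop:recovery}
There is $K_1=K_1(c,r)$ such that, for each fixed $q\ge1$,
$$
\limsup_n\ \sup_{\phi\in\Phi}\ \E\Big|\sum_{j=0}^qa_jf(\bZ(\bI+\bF_{s_j}))-f(\bZ)\Big|\le\Delta_q\triangleq\frac{K_1^q}{\sqrt{q!}}.
$$
\end{proposition}
\begin{proof}See Appendix \ref{app:recovery}.\end{proof}

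The second shows that a rare event is much less likely to occur in two calls to $T$ than in a single Gaussian trial.

\begin{proposition}[Rare events]\label{prop:rare}
There are $K_2,\theta,\gamma>0$, depending only on $c$ and $r$, such that for all large $n$, all $s\in[0,b]$ and all $\phi\in\Phi$,
$$
\E f(\bZ(\bI+\bF_s))^2\le K_2\big((\E\phi(\bZ))^{1+\theta}+e^{-2\gamma n}\big).
$$
\end{proposition}
\begin{proof}See Appendix \ref{app:rare}.\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $q$ with $\Delta_q<1$, to be fixed at the end, and $R\ge\max\{2A_q/\epsilon',A_q^2/\Delta_q^2\}$. Write $\pi(I)=\PP[T^{\rm G}\in I]$ and $S(u)=f_{(u,\infty)}(\bZ)$. The function $S$ is nonincreasing and $\E S(u)=\pi((u,\infty))$. The sampling error in $\widehat S(u)$ has mean modulus at most $A_q/\sqrt R$. Proposition \ref{prop:recovery} therefore gives, for large $n$ and all $u$,
\begin{equation}\label{eq:add}
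\E|\widehat S(u)-S(u)|\le3\Delta_q.
\end{equation}
Let $\hat f_j(I)$ be the fraction of indices $l$ with $T_{jl}\in I$, and let $\mathcal E(I)$ be the event $\{\max_j\hat f_j(I)\ge\epsilon'/A_q\}$. The variable $\hat f_j(\hat f_j-1/R)$ is nonnegative, with conditional mean at most $f_I(\bZ(\bI+\bF_{s_j}))^2$. It is at least $(\epsilon'/A_q)^2/2$ when $\hat f_j\ge\epsilon'/A_q$. By Markov's inequality, \eqref{eq:weights} and Proposition \ref{prop:rare},
\begin{equation}\label{eq:mult}
\PP[\mathcal E(I)]\le K_3^q\big(\pi(I)^{1+\theta}+e^{-2\gamma n}\big),
\end{equation}
where $K_3>1$ depends only on $(c,r,\epsilon)$.

Now let $I$ be $(u,\infty)$ or $(-\infty,u]$, and put $\eta_q=K_3^{-q/\theta}$. If $\widehat T>u$, then $\widehat S(u)>\epsilon'$. If $\widehat T\le u$, then $1-\widehat S(u')\ge\epsilon'$ for some $u'\le u$. Since $\sum_ja_j=1$, in both cases $\{\widehat T\in I\}\subset\mathcal E(I)$. When $\pi(I)\le\eta_q$, \eqref{eq:mult} thus gives $\PP[\widehat T\in I]\le\pi(I)+e^{-\gamma n}$ for large $n$, as required.

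It remains to treat $\pi(I)>\eta_q$. The density of $\xi$ is at most $1+\epsilon/2$. For $I=(u,\infty)$, \eqref{eq:add} yields
\begin{equation}\label{eq:up}
\PP[\widehat T>u]\le\PP[\xi<\widehat S(u)]\le(1+\epsilon/2)(\pi(I)+3\Delta_q).
\end{equation}
For $I=(-\infty,u]$, use quantiles of $\pi$ to choose at most $\Delta_q^{-1/2}$ points $u_i$ such that each open interval $I_i$ of their complement has $\pi(I_i)\le\Delta_q^{1/2}$. The variable $W=\max_i|\widehat S(u_i)-S(u_i)|$ has mean at most $3\Delta_q^{1/2}$. Outside $\bigcup_i\mathcal E(I_i)$, the value $\widehat S(u')$ is within $\epsilon'$ of its value at the last grid point not exceeding $u'$, or of $1$ if there is none. Hence $\widehat S(u')\ge S(u)-W-\epsilon'$ for all $u'\le u$. In that case, $\widehat T\le u$ forces $\xi\in[S(u)-W-\epsilon',1-\epsilon']$. Using \eqref{eq:mult} for the $I_i$, we obtain
\begin{equation}\label{eq:down}
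\PP[\widehat T\le u]\le(1+\epsilon/2)(\pi(I)+3\Delta_q^{1/2})+2K_3^q\Delta_q^{\theta/2}+o(1),
\end{equation}
with a uniform $o(1)$. Since $\Delta_q$ decays faster than any exponential in $q$, we can fix $q$ so that the additive terms in \eqref{eq:up} and \eqref{eq:down} total at most $\epsilon\eta_q/2$ for large $n$. As $\pi(I)>\eta_q$, the theorem follows.
\end{proof}

\subsection{Optimal design}
We now compare the best detectors in the two kinds of clutter. Call \emph{scenario} a pair formed by a covariance matrix and a distribution of $\by$. Let $\mathcal H_0$ and $\mathcal H_1$ be arbitrary sets of scenarios, possibly varying with $n$. They encode all prior knowledge, such as a Toeplitz or low-rank structure of the clutter and a range of targets.

Let $P_{\rm d}^{\rm G}(m,\eta)$ be the supremum of the worst-case detection probability over $\mathcal H_1$, among detectors that use $m$ Gaussian secondary data, satisfy \eqref{eq:scale}, and have false alarm probability at most $\eta$ throughout $\mathcal H_0$. Define $P_{\rm d}^{\rm CES}(n,\eta)$ in the same way for texture-free detectors using $n$ secondary data.

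\begin{corollary}[Optimal detection probability]\label{cor:optimal}
Suppose that $N/n\to c\in(0,\infty)$ and $\log(1/\eta_n)=o(n)$. There is a sequence $m=n-o(n)$ such that, uniformly over $\mathcal H_0$ and $\mathcal H_1$,
$$
P_{\rm d}^{\rm G}(m,\eta_n)-o(1)\le P_{\rm d}^{\rm CES}(n,\eta_n)\le P_{\rm d}^{\rm G}(n,\eta_n).
$$
\end{corollary}
\begin{proof}
Texture-free detectors satisfy \eqref{eq:scale}, which gives the upper bound. For the lower bound, fix $r<1$ and $\epsilon<1/2$. Apply Theorem \ref{th:main} with $u=1/2$ to the decision $T\in\{0,1\}$ of a Gaussian detector of level $\eta_n$, and discard each alarm with probability $2\epsilon$. Once $e^{-\gamma n}\le\epsilon\eta_n$, the false alarm probability is at most $\eta_n$, and the detection probability decreases by at most $4\epsilon$ in every scenario. Let $r\uparrow1$ and $\epsilon\downarrow0$ slowly enough with $n$.
\end{proof}

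Theorem \ref{th:main} applies to estimation as well. Inequalities \eqref{eq:fa} and \eqref{eq:miss} imply that the distribution functions of $\widehat T$ and $T^{\rm G}$ differ everywhere by at most $\epsilon+e^{-\gamma n}$. This bound survives any centering and scaling, even one depending on $\bC_N$. Letting $\epsilon\to0$ slowly, every limit law of a scalar estimator satisfying \eqref{eq:scale} is inherited by its texture-free counterpart.

\section{Conclusion}
We have shown that, in large dimensions, unknown textures cost at most a vanishing fraction of the secondary data. This holds for every detector that ignores their common power, for every covariance matrix, and with fewer snapshots than sensors. Optimal design in CES clutter therefore reduces to the corresponding Gaussian problem.

The result is asymptotic. The values of $q$, $R$ and $n$ required by the proof are large, and we make no claim about small arrays, where the specific design of \cite{source} is far simpler and needs no spare snapshots. The smallest sufficient number $n-m$ of spare snapshots and the regime $N/n\to\infty$ remain open.

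\appendices
\section{Smoothing by Random Compression}
We view $\mathbb C^{N\times n}$ as a real Euclidean space with inner product $2\Re\tr\bA^*\bB$, so that $\bZ$ is standard Gaussian. Write $\phi=\sum_d\phi_d$ for the orthogonal decomposition into Hermite components of degree $d$. We use two standard facts \cite{janson}:
\begin{equation}\label{eq:hermite}
\E\|\nabla^j\phi_d(\bZ)\|^2=j!\binom dj\|\phi_d\|_2^2,\qquad
\sum_d\varrho^{2d}\|\phi_d\|_2^2\le\|\phi\|_{1+\varrho^2}^2\quad(0<\varrho<1).
\end{equation}
The second is Nelson's hypercontractive inequality. From now on, $\varrho\triangleq((1+r)/2)^{1/4}$.

\begin{lemma}\label{lem:smooth}
For all $\phi\in\Phi$ and $d\ge0$, $\|f_d\|_2\le\varrho^{\min(d,2n)}\|\phi_d\|_2$.
\end{lemma}
\begin{proof}
For an orthogonal projection $\bPi$, let $E_{\bPi}$ be the conditional expectation given $\bZ\bPi$. Let $\bPi_0$ select the first $m$ columns. The map $\phi\mapsto f$ is an orthogonal projection preserving degrees, so
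$$
\|f_d\|_2^2=\langle f_d,\phi_d\rangle\le\|E_{\bPi_0}f_d\|_2\,\|\phi_d\|_2.
$$
By unitary invariance of $f_d$, we have $\|E_{\bPi_0}f_d\|_2^2=\E_{\bPi}\langle f_d,E_{\bPi}f_d\rangle$, with $\bPi$ a uniform projection of rank $m$. On the complexified coefficient tensors of degree $d$, $E_{\bPi}$ acts through $\bPi^{\otimes a}\otimes\overline{\bPi}^{\otimes(d-a)}$ on the column indices, for $0\le a\le d$. We bound the factor of smaller order by the identity. It then suffices to show that $\|\E\bPi^{\otimes a}\|\le\varrho^{4\min(a,n)}$.

The operator $\E\bPi^{\otimes a}$ commutes with $U(n)$ and with permutations of the factors. By Schur--Weyl duality and the dimension formula \cite{goodman}, its nonzero eigenvalues are
$$
\prod_{(i,j)\in\lambda}\frac{m+j-i}{n+j-i},
$$
where $\lambda$ ranges over Young diagrams with $a$ boxes and at most $m$ rows. The $l$th box in reading order has $j-i\le l-1$. Each eigenvalue is therefore at most $\prod_{l=0}^{a-1}(m+l)/(n+l)\le((1+r)/2)^{\min(a,n)}$.
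\end{proof}

\section{The Texture Estimation Errors}\label{app:tyler}
Let $\bP_1=\diag(\bI_k,0)$, $\bP_2=\bI-\bP_1$, $\kappa_1=\kappa$ and $\kappa_2=1-\kappa$. Let $\bQ$ be Haar distributed on $U(k)\times U(n-k)$, and write $\bB^{\bQ}=\bQ\bB\bQ^*$.

Haar measure on $U(d)$, with the Frobenius metric, satisfies the logarithmic Sobolev inequality ${\rm Ent}(g^2)\le(K/d)\E\|\nabla g\|^2$ \cite{meckes}. Consequently, on $U(n)$ and on $U(k)\times U(n-k)$,
\begin{align}
\PP[|g-\E g|>x]&\le2e^{-nx^2/K}&&\text{for $1$-Lipschitz }g,\label{eq:conc}\\
\E e^{g-\E g}&\le\E e^{K\|\nabla g\|^2/n}&&\text{for smooth }g.\label{eq:bg}
\end{align}
The second consequence is due to Bobkov and G\"otze \cite[Theorem 2.1]{bobkov}.

We realize the Gaussian matrix as
$$
\bZ=\bL\bQ\bU,\qquad\bL=\begin{bmatrix}[\,\bL_1\ \ 0\,]\\ \bL_2\end{bmatrix},
$$
with $\bL_1,\bL_2,\bQ,\bU$ independent. Here $\bU$ is Haar on $U(n)$, and $\bL_2$ is an $(N-k)\times n$ standard Gaussian matrix, absent if $k=N$. The $k\times k$ matrix $\bL_1$ has density proportional to $|\det\bL_1|^{2(n-k)}e^{-\|\bL_1\|_F^2}$, so that $\bL_1\bL_1^*$ and $\bL_1^*\bL_1$ are Wishart with $n$ degrees of freedom.

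Then $\bP=\bU^*\bP_1\bU$, and $\widetilde\bF_s\triangleq\bU\bF_s\bU^*$ depends on $\bU$ only. If $g$ is \emph{right-invariant}, meaning invariant under right multiplication by $U(n)$, then
\begin{equation}\label{eq:rep}
g(\bZ)=g(\bL),\qquad g(\bZ(\bI+\bF_s))=g(\bL(\bI+\widetilde\bF_s^{\bQ})).
\end{equation}
For a Hermitian matrix $\bF$ and $v\ge0$, define
$$
d_v(\bF)\triangleq\|\bF\|+\sum_{a=1}^2|\tr\bP_a\bF|+\sum_{a,a'=1}^2|\tr\bP_a\bF\bP_{a'}\bF-v\kappa_a\kappa_{a'}|.
$$
This measures how far $\bF$ is from looking like isotropic noise of energy $v$.

\begin{lemma}\label{lem:tyler}
For every $\epsilon_0>0$ there is $\gamma_0=\gamma_0(\epsilon_0,c)>0$ such that, for large $n$,
$$
\PP\Big[\sup_{s\in[0,b]}d_{(b+s)/4}(\widetilde\bF_s)>\epsilon_0\Big]\le e^{-\gamma_0n}.
$$
\end{lemma}
\begin{proof}
Let $\delta_i=P_{ii}-\kappa$ and
$$
\omega\triangleq\|\bd\|_\infty+\big|\|\bd\|-b^{-1/2}\big|+\frac{|{\bf 1}^{\rm T}\bJ\bd|}{\sqrt n}
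+\Big\|\bP\circ\overline\bP-\kappa^2\bI-\frac{{\bf 1}{\bf 1}^{\rm T}}{bn}\Big\|.
$$
We first show that $\omega$ is small with exponentially high probability. We then show that $\omega\to0$ implies, deterministically, that the supremum in the lemma tends to zero.

\emph{Step 1: control of $\omega$.} A corner of $\bP$ of fixed size is distributed as $(\bA+\bB)^{-1/2}\bA(\bA+\bB)^{-1/2}$, with $\bA,\bB$ independent Wishart matrices having $k$ and $n-k$ degrees of freedom. By the central limit theorem, the corner of $\sqrt{bn}(\bP-\kappa\bI)$ converges to a Hermitian matrix whose entries on and above the diagonal are independent standard Gaussians. All moments converge too, by \eqref{eq:conc}. Exchangeability then gives $\E\sum_i\delta_i^4\to0$ and $\E(\|\bd\|^2-1/b)^2\to0$.

Let ${\bf H}$ have zero diagonal and off-diagonal entries $\zeta_{ij}/n$, where $\zeta_{ij}=bn|P_{ij}|^2-1$. Then
$$
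\E\tr{\bf H}^4=\E\,\zeta_{12}\zeta_{23}\zeta_{34}\zeta_{41}+O(1/n)\to0,
$$
since the four factors are asymptotically independent and centered. This controls the last term of $\omega$. The third term is the modulus of a centered Lipschitz function of $\bU$. Thus $\omega\to0$ in probability. As $\|\bA\circ\bB\|\le\|\bA\|\|\bB\|$, $\omega$ is itself $K$-Lipschitz in $\bU$. By \eqref{eq:conc}, $\PP[\omega>x]$ is exponentially small for each fixed $x>0$.

\emph{Step 2: the weights.} Assume now that $\omega\to0$. As in \cite{zhang}, we characterize Tyler's weights variationally. The function
$$
\Psi(\bt)=\log\det(\bZ_1e^{\diag(\bt)}\bZ_1^*)-\kappa{\bf 1}^{\rm T}\bt
$$
has gradient $([\bP(\bt)]_{ii}-\kappa)_i$, which is orthogonal to ${\bf 1}$. Its Hessian is $\diag([\bP(\bt)]_{ii})-\bP(\bt)\circ\overline{\bP(\bt)}$. For $\|\bt\|_\infty\le1$ we have $\|\bP(\bt)-\bP\|\le K\|\bt\|_\infty$, and hence
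$$
\big\|\nabla^2\Psi(\bt)-b^{-1}(\bI-{\bf 1}{\bf 1}^{\rm T}/n)\big\|\le K(\omega+\|\bt\|_\infty).
$$
Since $\nabla\Psi(0)=\bd$, it follows that $\|\nabla\Psi(-b\bd)\|\to0$. Moreover, within ${\bf 1}^\perp$, $\Psi$ is $1/(2b)$-strongly convex on a Euclidean ball of fixed radius around $-b\bd$. It therefore has a critical point at distance $o(1)$ from $-b\bd$. By uniqueness, the solution of \eqref{eq:t} satisfies $\|\bt+b\bd\|\to0$.

Let $\bt_s=\bt+\sqrt{s/n}\,\bJ{\bf 1}$ and $\bD_s=\diag(\bt_s)$. Uniformly in $s\in[0,b]$,
$$
\|\bt_s\|_\infty\to0,\qquad{\bf 1}^{\rm T}\bt_s\to0,\qquad\bd^{\rm T}\bt_s\to-1,\qquad\|\bt_s\|^2=b+s+o(1).
$$

\emph{Step 3: the matrix $\bF_s$.} Expanding \eqref{eq:F} gives
$$
\bM_s^{1/2}=\bI+\frac12\bD_s+\frac18\bD_s^2+\frac b{2n}\bP+{\bf R}.
$$
The nuclear norm of ${\bf R}$ tends to zero, because $\sum_i|t_{s,i}|^3$, $\|\bP(\bt)-\bP\|$ and $\|\bP/n\|_F$ all do. Therefore $\tr\bM_s^{1/2}=n+O(1)$, $\|\bF_s-\bD_s/2\|_F\to0$ and $\|\bF_s\|\to0$. Furthermore,
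$$
\tr(\bP-\kappa\bI)\bM_s^{1/2}=\frac12\bd^{\rm T}\bt_s+\frac b2\kappa(1-\kappa)+o(1)\to0.
$$
As $\tr\bF_s=0$, both $\tr\bP\bF_s$ and $\tr(\bI-\bP)\bF_s$ tend to zero. Finally, up to $o(1)$,
$$
\tr\bD_s^2=b+s,\qquad\tr\bP\bD_s^2=\kappa(b+s),\qquad
\tr(\bP\bD_s)^2=\bt_s^{\rm T}(\bP\circ\overline\bP)\bt_s=\kappa^2(b+s).
$$
These three identities give the four quadratic traces in $d_{(b+s)/4}(\widetilde\bF_s)$.
\end{proof}

\section{Proof of Proposition \ref{prop:rare}}\label{app:rare}
We show that the texture errors change the law of the data by a density with bounded moments. Second-moment bounds of this kind are familiar from covariance testing \cite{cai}; see \cite{hansen} for the likelihood ratio of an isotropic perturbation. Here we need moments of every order, under the smaller group $U(k)\times U(n-k)$.

Let $\mathcal K(M,\epsilon_1)$ be the set of Hermitian matrices $\bB$ with $\|\bB\|\le\epsilon_1$, $\|\bB\|_F\le M$ and $|\tr\bP_a\bB|\le M$ for $a=1,2$.

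\begin{lemma}\label{lem:det}
For every $M$ there are $\epsilon_1>0$ and $M'$, independent of $n$, such that $\E\det(\bI-\bA\bB^{\bQ})^{-\nu}\le M'$ for all $\bA,\bB\in\mathcal K(M,\epsilon_1)$ and $0\le\nu\le Mn$.
\end{lemma}
\begin{proof}
Put $g=n\tr\bA\bB^{\bQ}$ and $w=n\tr\bA^2(\bB^{\bQ})^2=n\|\bA\bB^{\bQ}\|_F^2$. For $\epsilon_1\le1/2$ the determinant is positive, and the series of the logarithm gives $-n\log\det(\bI-\bA\bB^{\bQ})\le g+w$. The identity $\E\bB^{\bQ}=\sum_a\bP_a\tr(\bP_a\bB)/(n\kappa_a)$, applied to $\bB$ and $\bB^2$, shows that $\E g$ and $\E w$ are bounded. Differentiating in $\bQ$ gives
$$
\|\nabla g\|^2\le4nw,\qquad\|\nabla w\|^2\le4n\epsilon_1^4w.
$$
Fix $\lambda>0$. For $\epsilon_1$ small enough, \eqref{eq:bg} gives $\E e^{\lambda w}\le e^{\lambda\E w}(\E e^{\lambda w})^{1/2}$, so that $\E e^{\lambda w}\le e^{2\lambda\E w}$. Also by \eqref{eq:bg}, $\E e^{2Mg}\le e^{2M\E g}\E e^{16KM^2w}$. Take $\lambda=\max\{2M,16KM^2\}$. The Cauchy--Schwarz inequality proves the claim for $\nu=Mn$, and Jensen's inequality extends it to smaller $\nu$.
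\end{proof}

\begin{lemma}\label{lem:density}
For every integer $\ell\ge2$ there are $\epsilon_0>0$ and $M_\ell$, depending only on $\ell$ and $c$, with the following property. If $\bF$ is deterministic and $d_v(\bF)\le\epsilon_0$ for some $v\le b/2$, then every right-invariant $g\ge0$ satisfies
$$
\E g(\bL(\bI+\bF^{\bQ}))\le M_\ell\|g\|_{\ell/(\ell-1)}.
$$
\end{lemma}
\begin{proof}
Write $(\bI+\bF)^2=\bLa\bLa^*$, with $\bLa$ block lower triangular and with positive definite diagonal blocks. Then $g(\bL(\bI+\bF^{\bQ}))=g(\bL\bLa^{\bQ})$. Right multiplication by $\bLa$ maps $(\bL_1,\bL_2)$ to $(\bL_1\bLa_{11},\bL_2\bLa)$. By a change of variables, the density of the image with respect to the original law is
\begin{equation}\label{eq:lr}
\det(\bI+\bA_1)^ne^{-\tr\bA_1\bL_1^*\bL_1}\ \det(\bI+\bA_2)^{N-k}e^{-\tr\bA_2\bL_2^*\bL_2},
\end{equation}
where $\bA_1=\bLa_{11}^{-2}-\bI$ and $\bA_2=(\bLa^*\bLa)^{-1}-\bI$. We pad $\bA_1$ with zeros to size $n$. The density $\mathcal L$ of $\bL\bLa^{\bQ}$ is the average of \eqref{eq:lr} over conjugation of $(\bA_1,\bA_2)$ by $\bQ$. By H\"older's inequality, it suffices to bound $\E\mathcal L^\ell$.

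We first check that $\bA_1,\bA_2\in\mathcal K(K,K\epsilon_0)$. The matrix $2\bF+\bF^2$ lies in such a class, and so does its upper block $\bLa_{11}^2-\bI$. The matrix $\bLa^*\bLa-\bI$ has the same spectrum as $2\bF+\bF^2$. The trace of its upper block is $\tr(\bLa_{11}^2-\bI)+\|\bLa_{21}\|_F^2$, which is bounded because $\bLa_{21}=[2\bF+\bF^2]_{21}\bLa_{11}^{-1}$. Lastly, the map
$$
\bB\mapsto\bB'\triangleq\bB(\bI+\bB)^{-1}=\bB-\bB^2(\bI+\bB)^{-1}
$$
sends $\mathcal K(M,\epsilon_1)$ into $\mathcal K(2M+2M^2,2\epsilon_1)$ for $\epsilon_1\le1/2$, and $(\bI+\bB)^{-1}-\bI=-\bB'$.

Expand $\mathcal L^\ell$ using independent copies $\bQ_1,\dots,\bQ_\ell$, and integrate over $\bL$. The result is a product of two factors, indexed by $(\bA,\nu)=(\bA_1,n)$ and $(\bA_2,N-k)$, of the form
$$
\left(\frac{\prod_{i=1}^\ell\det(\bI+\bA^{\bQ_i})}{\det(\bI+\bB_\ell)}\right)^{\nu}
=\prod_{i=2}^\ell\det\big(\bI-\bB_{i-1}'(\bA')^{\bQ_i}\big)^{-\nu},\qquad
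\bB_i\triangleq\sum_{j\le i}\bA^{\bQ_j}.
$$
The equality follows from $(\bI+\bB)(\bI-\bB'\bA')(\bI+\bA)=\bI+\bB+\bA$. All the matrices $\bB_i'$ and $\bA'$ lie in $\mathcal K(M,K\ell\epsilon_0)$, with $M$ depending only on $\ell$ and $c$. Separate the two factors by the Cauchy--Schwarz inequality, then integrate successively over $\bQ_\ell,\dots,\bQ_2$. For $\epsilon_0$ small enough, Lemma \ref{lem:det} bounds each integral.
\end{proof}

We can now prove Proposition \ref{prop:rare}. Let $\eta=\E\phi(\bZ)$, and define $\theta>0$ by $1+2\theta=2/(1+\varrho^2)$. Since $0\le\phi\le1$, Lemma \ref{lem:smooth} and \eqref{eq:hermite} give
$$
\|f\|_2^2\le\eta^{1+2\theta}+\varrho^{4n}.
$$
Choose $\ell\ge2$ with $(1+2\theta)(1-1/\ell)\ge1+\theta$. Take $\epsilon_0$ from Lemma \ref{lem:density} and $\gamma_0$ from Lemma \ref{lem:tyler}. Conditioning on $\bU$ in \eqref{eq:rep}, and using $0\le f\le1$, we obtain
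$$
\E f(\bZ(\bI+\bF_s))^2\le M_\ell\big(\|f\|_2^2\big)^{1-1/\ell}+e^{-\gamma_0n}
\le M_\ell(\eta^{1+\theta}+\varrho^{2n})+e^{-\gamma_0n}.
$$
This is the claim, with $\gamma=\min\{\gamma_0/2,\log(1/\varrho)\}$.

\section{Proof of Proposition \ref{prop:recovery}}\label{app:recovery}
We first show that a polynomial of bounded degree sees the texture errors only through their energy. Equip the $n\times n$ Hermitian matrices with the inner product $\tr\bA\bB$, and let $\sqrt n\,\bG$ be standard Gaussian in this space. Put $\Omega_j\triangleq\E\bG^{\otimes j}$. Then $\Omega_j=0$ for odd $j$. With $\bG'$ an independent copy of $\bG$, we also have
\begin{equation}\label{eq:omega}
\|\Omega_{2i}\|^2=\E(\tr\bG\bG')^{2i}\to\frac{(2i)!}{2^ii!}.
\end{equation}

\begin{lemma}\label{lem:moments}
Fix $j$. Consider sequences of deterministic Hermitian matrices $\bF$ and of bounded numbers $v$ with $d_v(\bF)\to0$. Uniformly over symmetric tensors $\mathcal B$ of order $j$ with $\|\mathcal B\|\le1$,
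$$
\E\big|\langle\mathcal B,(\sqrt n\,\bF^{\bQ})^{\otimes j}\rangle-v^{j/2}\langle\mathcal B,\Omega_j\rangle\big|^2\to0.
$$
\end{lemma}
\begin{proof}
We claim that, for each fixed $j$,
\begin{equation}\label{eq:tensor}
\big\|\E(\sqrt n\,\bF^{\bQ})^{\otimes j}-v^{j/2}\Omega_j\big\|\to0.
\end{equation}
Regard both tensors as operators on $(\mathbb C^n)^{\otimes j}$, the tensor norm being the Frobenius norm. They commute with the action of $U(k)\times U(n-k)$. By Schur--Weyl duality for each block, they lie in the span of the $2^jj!$ operators
$$
n^{-j/2}\,\sigma\cdot(\bP_{a_1}\otimes\dots\otimes\bP_{a_j}),
$$
where $\sigma$ permutes the factors. The Gram matrix of these operators has diagonal entries $\kappa_{a_1}\cdots\kappa_{a_j}$ and off-diagonal entries $O(1/n)$. It is therefore enough to compare inner products with each of them.

For the first tensor, such an inner product is a product, over the cycles of $\sigma$, of traces $\tr(\bP_{a_{i_1}}\bF\cdots\bP_{a_{i_l}}\bF)$. For $l=1$ the trace tends to zero. For $l=2$ it equals $v\kappa_{a_{i_1}}\kappa_{a_{i_2}}+o(1)$. For $l\ge3$ its modulus is at most $\|\bF\|_F^2\|\bF\|^{l-2}\to0$. For the second tensor, we get the expectation of the same product with $\sqrt{v/n}\,\bG$ in place of $\bF$. The traces then have the same asymptotic values, in every $L^p$ with $p<\infty$. This proves \eqref{eq:tensor}.

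Apply \eqref{eq:tensor} at order $j$ to $\mathcal B$ and at order $2j$ to $\mathcal B\otimes\mathcal B$. The expectation in the lemma becomes $v^j{\rm Var}\langle\mathcal B,\bG^{\otimes j}\rangle+o(1)$. Let $\mathcal B\otimes_1\mathcal B$ be the contraction of two copies of $\mathcal B$ along one index, which has norm at most $1$. For $j\ge1$, the Gaussian Poincar\'e inequality and \eqref{eq:omega} give
$$
{\rm Var}\langle\mathcal B,\bG^{\otimes j}\rangle\le\frac{j^2}n\langle\mathcal B\otimes_1\mathcal B,\Omega_{2j-2}\rangle\le\frac{j^2}n\|\Omega_{2j-2}\|\to0.
$$
\end{proof}

To prove Proposition \ref{prop:recovery}, take an arbitrary sequence of functions $\phi\in\Phi$. Fix an integer $d_0$, and let $g=\sum_{d\le d_0}f_d$. This polynomial is right-invariant, and $\|f-g\|_2\le\varrho^{d_0}$ for large $n$. Put $\beta=\varrho^{-2}-1$. Since $\binom dj\beta^j\le\varrho^{-2d}$, Lemma \ref{lem:smooth} and \eqref{eq:hermite} yield
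\begin{equation}\label{eq:deriv}
\E\|\nabla^jg(\bL)\|^2=\E\|\nabla^jg(\bZ)\|^2\le j!\,\beta^{-j},
\end{equation}
a bound that does not depend on $d_0$.

Let $\mathcal B_j$ be the tensor $\nabla^jg(\bL)$ composed, in each argument, with the map ${\bf H}\mapsto\bL{\bf H}/\sqrt n$ on Hermitian matrices. The event $\mathcal A=\{\|\bL\|\le2(\sqrt N+\sqrt n)\}$ has probability tending to one, since $\|\bL\|=\|\bZ\|$. On this event, $\|\mathcal B_j\|\le K^j\|\nabla^jg(\bL)\|$. In particular, the norms $\|\mathcal B_j\|$ are bounded in probability. Taylor's formula is exact for $g$:
$$
g(\bL(\bI+\widetilde\bF_s^{\bQ}))=\sum_{j\le d_0}\frac1{j!}\langle\mathcal B_j,(\sqrt n\,\widetilde\bF_s^{\bQ})^{\otimes j}\rangle.
$$
Condition on $\bL$ and $\bU$, which are independent of $\bQ$, and apply Lemmas \ref{lem:tyler} and \ref{lem:moments} with $v=(b+s)/4$. For each $s\in\{s_0,\dots,s_q\}$, we get
\begin{equation}\label{eq:series}
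g(\bZ(\bI+\bF_s))=\sum_{2i\le d_0}h_i(b+s)^i+o_p(1),\qquad
h_i\triangleq\frac{\langle\mathcal B_{2i},\Omega_{2i}\rangle}{4^i(2i)!}.
\end{equation}
The coefficients do not depend on $s$, and $h_0=g(\bZ)$. By \eqref{eq:omega} and \eqref{eq:deriv},
\begin{equation}\label{eq:entire}
\limsup_n\E[|h_i|1_{\mathcal A}]\le\frac{K^i}{\sqrt{i!}},
\end{equation}
with $K$ independent of $d_0$.

By \eqref{eq:weights}, the weights $a_j$ preserve the term $i=0$ of \eqref{eq:series} and cancel the terms $1\le i\le q$. For $i>q$, they multiply $h_i$ by a factor of modulus at most $A_q(2b)^i$.

It remains to pass from $g$ to $f$. We have $\E|f(\bZ)-g(\bZ)|\le\varrho^{d_0}$. By Lemma \ref{lem:tyler} and Lemma \ref{lem:density} with $\ell=2$, the mean of $|f-g|(\bZ(\bI+\bF_s))$, restricted to an event of probability tending to one, is at most $K\varrho^{d_0}$. The variable in Proposition \ref{prop:recovery} is bounded by $A_q+1$, so the $o_p(1)$ terms and the exceptional events contribute $o(1)$ to its mean. Combining these facts with \eqref{eq:entire},
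$$
\limsup_n\E\Big|\sum_ja_jf(\bZ(\bI+\bF_{s_j}))-f(\bZ)\Big|\le A_q\sum_{i>q}\frac{K^i}{\sqrt{i!}}+KA_q\varrho^{d_0}.
$$
Let $d_0\to\infty$. Since $A_q\le(4e)^q$ and $i!\ge q!(i-q)!$, the remaining term is at most $K_1^q/\sqrt{q!}$. The sequence of functions $\phi$ was arbitrary, so the proposition follows.

\end{document}
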